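# The Exact Cost of Smoothing a Convex Function in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing (RS) needs one round of parallel queries, but loses a factor $\sqrt d$ in its approximation error. The Moreau envelope (ME) avoids this loss, but is computed sequentially. Bend, Mix and Release (BMR) smoothing is one compromise between the two. This work determines the best compromise over all smoothing methods for convex Lipschitz functions. With $K$ queries per round, estimating with bias $\delta$ the gradient of a smoothing that loses a factor $\kappa$ takes
$$\Theta\Big(\min\Big\{\delta^{-2},\ 1+\big(d/(\kappa^2\ln K)\big)^{1/4}\Big\}\Big)$$
rounds, provided that $K$ exceeds a fixed polynomial in $\min\{d,1/\delta\}$. The constants are universal and no logarithmic factor is hidden. In particular, BMR is optimal among one-round methods, $r$ rounds divide its loss by $r^2$, and a dimension-free smoothing with unbiased gradients takes $\Theta(1+(d/\ln K)^{1/4})$ rounds. At a fixed bias, the dependency on the dimension disappears abruptly when the number of rounds reaches order $\delta^{-2}$.

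## 1 Introduction

Smoothing allows accelerated and distributed algorithms to be applied to a non-smooth, convex and $L$-Lipschitz objective $f:\mathbb R^d\to\mathbb R$. At smoothness $L/\mu$, RS [2] has error $\mu L\sqrt d$, and its gradient is an average that workers can sample independently. This error is the source of the factor $d^{1/4}$ in the rates of distributed methods [2, 4]. The ME [3] has error at most $\mu L$, but each gradient is the solution of an optimization problem.

Scaman, Dos Santos, Barlier and Colin [1] proposed BMR in order to remove the factor $\sqrt d$ while keeping a parallel gradient estimate. The improvement is paid for in samples. They suggested better sampling distributions and sequential Monte Carlo methods as alternatives. Their work thus raises a general question: *how good can a smoothing be, given a number of workers and a number of communication rounds per gradient?*

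For non-convex functions, Kornowski and Shamir [5] showed that RS is nearly optimal even against sequential methods, under locality and invariance assumptions. Further obstructions apply to deterministic methods [6, 7]. These bounds do not extend to convex functions, for which the gradient of the ME has nearly unbiased estimates with a logarithmic expected number of queries [8]. Such estimates, however, occasionally need very long sequential runs.

The closest work is the lower bound of Bubeck, Jiang, Lee, Li and Sidford [9] for parallel convex *minimization*. Consider a convex smoothing with error $\kappa\mu L$ whose gradient is estimated in $r$ rounds with bias $\delta L$. Accelerating it and invoking [9] leads to $r\sqrt\kappa\gtrsim\min\{1/\delta,d^{1/4}\}$, up to logarithms. Conversely, accelerated gradient descent computes the ME of RS in $O((1+d^{1/4}/\sqrt\kappa)\ln(d/\delta))$ rounds. These arguments identify the exponents when the bias is very small. They leave polynomial gaps for larger biases, and the lower bound says nothing once $\kappa\ge\delta^{-2}$. For instance, they do not exclude a one-round, dimension-free smoothing with bias $L/100$.

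This work closes these gaps, including the logarithmic ones (see Table 1). The lower bound does not go through minimization. It exhibits two nearby points from which any parallel method discovers disjoint parts of the same convex function. The upper bound uses each round to minimize the smoothed function over a tube around a segment.

**Table 1:** Smoothing convex $L$-Lipschitz functions with a small inverse-polynomial bias and $K$ queries per round, for $K$ a large enough polynomial in $d$. Constants are omitted.

| Smoothing method | Smoothness | Approx. error | Rounds |
|---|---|---|---|
| Randomized smoothing | $L/\mu$ | $\mu L\sqrt d$ | $1$ |
| BMR | $L/\mu$ | $\mu L\,(1+\sqrt{d/\ln K})$ | $1$ |
| Moreau envelope | $L/\mu$ | $\mu L$ | $\tilde\Omega(\sqrt d)$, by [9] |
| Best possible (this work) | $L/\mu$ | $\mu L\,(1+r^{-2}\sqrt{d/\ln K})$ | $r$ |

Section 2 defines the model and states the trade-off and its lower bound. Section 3 gives the matching algorithm and the consequences for distributed optimization. Complete proofs follow in the supplementary material.

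## 2 The cost of smoothing

We first define a smoothing method through its guarantees alone, and then characterize the guarantees that can be achieved.

### 2.1 Notation and standard definitions

Norms are Euclidean, and $X\sim\mathcal N(0,I)$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. We write $f^{RS}_\gamma(x)=\mathbb E[f(x+\gamma X)]$. If $f$ is convex and $L$-Lipschitz, then so is $f_\gamma^{RS}$. Moreover, $f^{RS}_\gamma$ is $L/\gamma$-smooth and $f\le f_\gamma^{RS}\le f+\gamma L\sqrt d$ [2].

A *query* at $y$ returns $f(y)$ and the subgradient of least norm, denoted $\nabla f(y)$. A *round* is a batch of queries that may depend on the answers from earlier rounds. Rounds are counted in the worst case, and computation between rounds is free.

### 2.2 Parallel smoothers

**Definition 1** (Smoother). An *$(r,K)$-smoother* with error $\varepsilon$, smoothness $\beta$ and bias $\delta$ is a randomized algorithm that receives $x\in\mathbb R^d$, makes $r$ rounds of at most $K$ queries, and returns $G\in\mathbb R^d$. For every convex $L$-Lipschitz $f$, there must be a $\beta$-smooth function $g$ such that, for all $x$,
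$$|g(x)-f(x)|\le\varepsilon,\qquad \|\mathbb E[G]-\nabla g(x)\|\le\delta L,\qquad \mathbb E\|G\|^2\le KL^2. \tag{1}$$
The *loss* of the smoother is $\kappa=\varepsilon\beta/L^2$.

Rescaling the argument and the values of $f$ changes $L$ and $\varepsilon$ at will, without affecting $r$, $K$, $\delta$ or $\kappa$. RS is a $(1,1)$-smoother with zero bias and loss $\sqrt d$.

The definition is permissive. The function $g$ need not be convex and may depend on $f$ in any way. Queries may be arbitrarily far from $x$, and the variance of $G$ may grow with $K$.

### 2.3 Smoothness and approximation error

Let $r^*(d,K,\kappa,\delta)$ be the least $r\ge1$ for which an $(r,K)$-smoother with loss at most $\kappa$ and bias $\delta$ exists.

**Theorem 1** (Optimal trade-off). *There is a universal constant $C$ such that, for all $d\ge1$, $\kappa\ge1$, $\delta\in[0,1]$ and $K\ge(2\min\{d,1/\delta\})^C$,*
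$$r^*(d,K,\kappa,\delta)=\Theta\left(\min\left\{\frac1{\delta^2},\ 1+\left(\frac d{\kappa^2\ln K}\right)^{1/4}\right\}\right), \tag{2}$$
*where the implied constants are universal and $1/0=+\infty$.*

Additional workers therefore reduce the loss by a factor $\sqrt{\ln K}$, whereas rounds reduce it by a factor $r^2$. The first of these gains is already achieved by BMR, which is defined by $f_{\gamma,\alpha}(x)=-\alpha^{-1}\ln\mathbb E[e^{-\alpha f(x+\gamma X)}]$.

**Proposition 1** (BMR in one round). *Let $K\ge2$ and $\alpha\gamma L=\frac12\sqrt{\ln K}$. The importance sampling estimate of $\nabla f_{\gamma,\alpha}$ in [1] is a $(1,K)$-smoother with loss $\frac12+2\sqrt{d/\ln K}$ and bias $2K^{-1/4}$.*

### 2.4 Limits of local exploration

The lower bound holds without any condition on $K$.

**Theorem 2** (Lower bound). *There is a universal constant $c_0>0$ such that every $(r,K)$-smoother with bias $\delta\le1/(25\sqrt r)$ has loss*
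$$\kappa\ \ge\ \max\left\{\frac14,\ \frac{c_0}{r^2}\sqrt{\frac d{\ln(2rK)}}\right\}. \tag{3}$$
*This remains true for any oracle whose answer at $y$ is the same for all functions that agree near $y$.*

Taking $r=1$ shows that no other bending function or sampling distribution improves on BMR by more than a constant factor. In particular, a dimension-free smoothing in one round requires $e^{\Omega(d)}$ queries.

The hard instance uses random orthonormal vectors $w,u_0,\dots,u_{2r}$:
$$f(y)=\max\Big\{1,\ \ 2\|y\|-6,\ \ \max_{1\le i\le2r}(u_0+u_i)^\top y\Big\}. \tag{4}$$
Revealing one linear piece per round is Nemirovski's technique [10], and the norm term is a simple form of the wall in [9]. As in [5], the evaluation point depends on the hidden vectors.

The new feature is that the pieces have no offsets, so that *the evaluation point sets the order in which they are discovered*. The common direction $u_0$ and the floor at $1$ force any query that finds a new piece to retain a substantial multiple of $x$. The query then inherits the order of the values $(u_0+u_i)^\top x$.

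Moving $x$ by about $r^{3/2}\sqrt{\ln(2rK)/d}$ reverses this order. The smoother then sees the other half of the pieces, and its mean output changes by at least order $r^{-1/2}$. The ratio of these two quantities gives Eq. (3).

## 3 Application to first-order and distributed optimization

We now construct a smoother that matches Theorem 2. Sections 3.1 and 3.2 use the normalization $L=\mu=1$.

### 3.1 Gradient computation and approximation

Fix $\kappa\ge1$ and $K\ge2$, and set
$$\gamma=\frac\kappa{2\sqrt d},\qquad \rho=\min\Big\{1,\ \gamma\sqrt{\tfrac18\ln K}\Big\}. \tag{5}$$
The smoothing is the ME of RS:
$$g(x)=\min_y\Phi(y),\qquad\text{where}\quad \Phi(y)=f^{RS}_\gamma(y)+\tfrac12\|y-x\|^2. \tag{6}$$
We denote the minimizer by $y^*$.

**Proposition 2.** *The function $g$ is convex, $1$-Lipschitz and $1$-smooth. It satisfies $|g-f|\le\kappa/2$ and $\nabla g(x)=x-y^*$.*

It remains to find $y^*$ in few rounds. Gaussian samples drawn around one point can be reweighted to estimate $\nabla f_\gamma^{RS}$ at nearby points [9, 11]. With $K$ samples, this works up to a distance of order $\rho$. Sampling along a segment therefore gives access, in a single round, to the whole *tube*
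$$T(y,c)=\{u:\operatorname{dist}(u,[y,c])\le\rho\}.$$

**Lemma 1** (Tube step). *Let $0<\zeta\le\rho^2/1200$ and $K\ge\zeta^{-C_1}$, where $C_1$ is a universal constant. Suppose that $y$ and $c$ are within distance $\sqrt2$ of $y^*$. One round of $K$ queries yields $y^+\in T(y,c)$ and $v\in\mathbb R^d$ such that, with probability at least $1-\zeta$,*
$$\|v-\nabla\Phi(y^+)\|\le\zeta\qquad\text{and}\qquad v^\top(u-y^+)\ge-\zeta\quad\text{for all }u\in T(y,c). \tag{7}$$

### 3.2 Tube descent scheme

Alg. 1 has the two-point structure of geometric descent [13]. The exponent $2/3$ is that of acceleration with a ball optimization oracle [12]. Optimizing over a tube removes the need for a sequential line search.

---
**Algorithm 1** Tube descent

**Input:** point $x$, accuracy $\delta$, parameters $\gamma,\rho$ from Eq. (5).
**Output:** an estimate $G$ of $\nabla g(x)$.

1. $y\leftarrow x$, $\ c\leftarrow x$, $\ \Delta\leftarrow1$, $\ \zeta\leftarrow\rho^2\delta^2/2000$
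2. **while** $\Delta\ge\rho^2/2$ **do**
3. &emsp; obtain $(y^+,v)$ by a tube step on $T(y,c)$
4. &emsp; $\theta\leftarrow\min\{1/2,\ \Delta/\|v\|^2\}$
5. &emsp; $c\leftarrow(1-\theta)c+\theta(y^+-v)$, $\ y\leftarrow y^+$
6. &emsp; $\Delta\leftarrow\Delta-\frac1{100}\max\{\Delta^2,(\rho\Delta)^{2/3}\}$
7. **end while**
8. obtain $y^+$ by a tube step on $T(y,c)$
9. **return** the projection of $x-y^+$ on the unit ball

---

**Theorem 3** (Upper bound). *Let $\delta\in(0,1]$. An estimate $G$ with $\|G\|\le1$ and $\mathbb E\|G-\nabla g(x)\|^2\le\delta^2$ can be computed:*

1. *in $\lceil16/\delta^2\rceil$ rounds of one query;*
2. *by Alg. 1 in at most $402/\sqrt\rho$ rounds of $K$ queries, if $K\ge(2/(\rho\delta))^{C_2}$ for a universal constant $C_2$.*

The first item is the classical rate of stochastic gradient descent. In the second, the bound on the number of rounds does not depend on the accuracy. The quantity $\Delta$ bounds the current error. It decreases like $1/k$ until it reaches $\sqrt\rho$, after which its cube root decreases linearly. Both phases last $O(\rho^{-1/2})$ rounds.

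**Remark 1.** The proof of Theorem 3 only uses unbiased subgradient estimates with second moment at most $L^2$. It therefore also applies to expected losses, whose values cannot be evaluated exactly.

### 3.3 Distributed optimization

Let $D$ bound the distance to a minimizer. The standard guarantee for accelerated gradient descent on a convex smoothing of error $\varepsilon$ uses order $\sqrt\kappa\,LD/\varepsilon$ gradients, and tolerates a bias $\delta$ of order $\varepsilon/(LD)$. The resulting number of rounds is $r\sqrt\kappa\,LD/\varepsilon$.

**Corollary 1.** *Every $(r,K)$-smoother with bias $\delta\le\varepsilon/(LD)$ satisfies*
$$r>\frac1{625}\Big(\frac{LD}\varepsilon\Big)^2\qquad\text{or}\qquad r\sqrt\kappa\ \ge\ \sqrt{c_0}\,\Big(\frac d{\ln(2rK)}\Big)^{1/4}. \tag{8}$$

In the first case, one gradient takes as many rounds as the entire subgradient method, up to a constant. In the second, the iterations saved by a better smoothing are spent on computing its gradients. Hence, with polynomially many workers, replacing RS by another smoother cannot remove the factor $d^{1/4}$ from this guarantee. This statement concerns smoothing followed by acceleration, and is not a lower bound for all parallel minimization algorithms.

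### 3.4 Gradient bias

Fix a small $\delta>0$ and let $d$ grow, with $K$ polynomial in $d$. For $r\le\delta^{-2}/625$, the loss must grow like $\sqrt{d/\ln d}$. For $r\ge\lceil16\delta^{-2}\rceil$, a loss of $1/2$ is achievable. A constant factor in the number of rounds thus separates the regime of RS from that of the ME.

The bias can also be removed entirely, at the cost of one more round and a slight change of the smoothing.

**Proposition 3** (Unbiased gradients). *Let $\kappa\ge1$ and $K\ge(2d)^{C_3}$, where $C_3$ is a universal constant. There is an $(r,K)$-smoother with bias $0$, loss at most $\kappa$ and $r=O(1+(d/(\kappa^2\ln K))^{1/4})$.*

Unlike Eq. (6), the modified smoothing need not be exactly convex.

## 4 Conclusion

We determined, up to universal constants, how many parallel rounds are needed to smooth a convex Lipschitz function with a given loss and bias. BMR attains the optimum for one round. The quality of the ME is reached after about $(d/\ln K)^{1/4}$ rounds, roughly the square root of the lower bound for the ME itself. The constants and the polynomial requirement on $K$ were not optimized. The exact trade-off below this requirement, where Theorem 2 still applies, remains open.

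# Supplementary Material

Theorem 1 combines the other results and is proved last.

### Proof of Proposition 1

Let $t=\alpha\gamma L$. The function $f_{\gamma,\alpha}$ is convex by Prékopa's theorem. By [1, Propositions 3 and 4], it is $1/(\alpha\gamma^2)$-smooth with error $\alpha\gamma^2L^2/2+\gamma L\sqrt d$. Its loss is therefore $1/2+\sqrt d/t$.

For the bias we use the standard importance sampling argument [15]. Let $W=e^{-\alpha f(x+\gamma X)}/\mathbb E[e^{-\alpha f(x+\gamma X)}]$. Since $\ln W$ is $t$-Lipschitz in $X$, Gaussian concentration and Jensen's inequality give $\mathbb E[W^2]\le e^{2t^2}=\sqrt K$.

Let $\bar W$ and $H$ be the empirical means of $W$ and of $W\nabla f(x+\gamma X)$ over $K$ samples. The estimate $G=H/\bar W$ satisfies $\|G\|\le L$ and $G=H+(1-\bar W)G$. Since $\mathbb E[H]=\nabla f_{\gamma,\alpha}(x)$, its root mean square error is at most $2L\sqrt{\mathbb E[W^2]/K}\le2LK^{-1/4}$. ∎

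### Proof of Theorem 2

First take $f(y)=L|y_1|$. The second difference of $g$ at $0$, with step $h$ along the first axis, is at least $2Lh-4\varepsilon$ and at most $\beta h^2$. Choosing $h=L/\beta$ gives $\kappa\ge1/4$.

Now rescale so that $L=2$ and $\varepsilon=1/16$, which gives $\kappa=\beta/64$. Set
$$\Lambda=16+3\ln(rK),\qquad \eta=500\sqrt{\Lambda/d}.$$
We will prove that $\kappa\ge1/(384\eta r^2)$. This implies Eq. (3), because $\Lambda\le24\ln(2rK)$. Since $\kappa\ge1/4$, we may assume that $\eta r^2\le1/3$. In particular, $d\ge2r+2$.

**The instance.** Let $(w,u_0,\dots,u_{2r})$ be a uniformly random orthonormal frame. Let $a_i=u_0+u_i$ for $1\le i\le2r$, and define $f$ by Eq. (4). This function is convex and $2$-Lipschitz. Put
$$\xi_i=\eta\big(r+\tfrac12-i\big),\qquad \xi=\sum_{i=1}^{2r}\xi_iu_i,\qquad b=\sum_{i=1}^ru_i-\sum_{i=r+1}^{2r}u_i.$$
Then $|\xi_i|\le\eta r$, $\ \|\xi\|\le\eta r^{3/2}$, $\ \|b\|=\sqrt{2r}$ and $b^\top\xi=\eta r^2$.

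For $p\in[2,3]$ and $q\in[1,2]$, define two evaluation points and two test vectors:
$$x^\pm=pu_0+qw\pm\xi,\qquad z^\pm=q(u_0\mp b)-(p-\eta r^2)w. \tag{9}$$
We have $\|z^\pm\|\le5\sqrt r$, and $z^+$ is orthogonal to $x^+,a_1,\dots,a_r$. Let $G^\pm$ be the output of the smoother at $x^\pm$. We bound the mean of
$$Z=(G^+)^\top z^++(G^-)^\top z^-$$
from below and from above, where $(p,q)$ is uniform and independent of the frame.

**Step 1: a good smoothing makes $\mathbb E[Z]$ large.** Fix the frame and let $\psi^\pm(p,q)=g(x^\pm)$. Since $\|x^\pm\|<4$, we have $f(x^\pm)=p+\xi_1$. Hence $|\psi^\pm-p-\xi_1|\le\varepsilon$. Moreover,
$$\sum_\pm\nabla g(x^\pm)^\top z^\pm=\sum_\pm\Big[q\,\partial_p\psi^\pm-(p-\eta r^2)\,\partial_q\psi^\pm\Big]-q\,b^\top\big(\nabla g(x^+)-\nabla g(x^-)\big).$$
In each bracket, integrate the first term in $p$ and the second in $q$. The mean of the bracket is at least $\frac32(1-2\varepsilon)-\frac52\cdot2\varepsilon=1$. The last term has absolute value at most $2\sqrt{2r}\cdot2\beta\|\xi\|\le6\beta\eta r^2$.

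Replacing the two gradients by the mean outputs costs at most $2\cdot2\delta\cdot5\sqrt r\le4/5$. For every frame, and hence on average,
$$\mathbb E[Z]\ge\tfrac65-6\beta\eta r^2. \tag{10}$$

**Step 2: one piece is discovered per round.** Fix $(p,q)$ and write $x=x^+$. Define
$$V_t=\operatorname{span}(x,a_1,\dots,a_t),\qquad f_t(y)=\max\Big\{1,\ 2\|y\|-6,\ \max_{1\le i\le t}a_i^\top y\Big\}.$$
The vectors $x,a_1,\dots,a_t$ are fixed linear combinations of the frame. Conditionally on them, the law of the frame is therefore invariant under all orthogonal maps that fix $V_t$ pointwise.

Consider an *ideal run*, with the same random seed as the real run, in which round $t$ is answered using $f_t$. Its queries in round $t$ depend only on the seed and on $x,a_1,\dots,a_{t-1}$. Decompose each such query as $y=y'+y''$, with $y'\in V_{t-1}$ and $y''\perp V_{t-1}$.

Let $\tau=\eta/16$. Let $\mathcal E$ be the event that $|a_j^\top y''|<\tau$ for every $j$ and every ideal query of norm at most $11$. Conditionally on the seed and on $x,a_1,\dots,a_{t-1}$, the projection of $a_j$ on $V_{t-1}^\perp$ is uniform on a sphere of radius at most $\sqrt2$, in dimension $d-t\ge d/2$. A coordinate of a uniform unit vector in $\mathbb R^n$ has absolute value at least $h$ with probability at most $2e^{-nh^2/2}$. A union bound gives
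$$\mathbb P(\mathcal E^c)\le4r^2Ke^{-d\tau^2/968}\le4r^2Ke^{-\Lambda}=\frac{4e^{-16}}{rK^2}. \tag{11}$$

We claim that, on $\mathcal E$, every ideal query $y$ of round $t$ satisfies
$$a_j^\top y<f_t(y)\qquad\text{for all }j>t. \tag{12}$$
If $\|y\|>11$, this follows from $\sqrt2\|y\|<2\|y\|-6$. Otherwise, write $y'=\lambda x+\sum_{1\le i<t}\alpha_ia_i$ and $A=\sum_{1\le i<t}\alpha_i$. Then
$$a_i^\top y=\lambda(p+\xi_i)+A+\alpha_i\quad(i<t),\qquad |a_j^\top y-\lambda(p+\xi_j)-A|<\tau\quad(j\ge t).$$
Suppose that $a_j^\top y\ge f_t(y)$ for some $j>t$. Comparing with a piece $i<t$ gives $\alpha_i\le\tau-\lambda(\xi_i-\xi_j)$. Comparing with the constant $1$ then gives
$$1\le\lambda(p+\xi_j)+A+\tau\le\lambda\Big[p+\xi_j-\sum_{1\le i<t}(\xi_i-\xi_j)\Big]+t\tau.$$
The bracket lies in $[2-3\eta r^2,\ 3+\eta r]\subset[1,4]$, and $t\tau\le1/2$. Thus $\lambda\ge1/8$. It follows that
$$a_t^\top y-a_j^\top y>\lambda\eta-2\tau\ge0,$$
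which contradicts $a_j^\top y\ge f_t(y)$. This proves Eq. (12).

By continuity, $f=f_t$ near every ideal query of round $t$. By induction on $t$, the real and ideal runs coincide on $\mathcal E$.

**Step 3: symmetry makes $\mathbb E[Z]$ small.** The ideal output $\tilde G$ depends only on the seed and on $x,a_1,\dots,a_r$. The orthogonal map that fixes $V_r$ and negates $V_r^\perp$ sends $z^+$ to $-z^+$. Hence $\tilde G^\top z^+$ has a symmetric distribution, and its clipping to $[-B,B]$ has mean zero for every $B>0$.

By Eq. (1), the second moment of $(G^+)^\top z^+$ is at most $100rK$. Clipping this variable therefore changes its mean by at most $100rK/B$. Taking $B=2000rK$ and using Eq. (11),
$$\big|\mathbb E[(G^+)^\top z^+]\big|\le\frac{100rK}B+2B\,\mathbb P(\mathcal E^c)\le\frac1{10}.$$
Reversing the order of $u_1,\dots,u_{2r}$ preserves $f$ and the law of the frame, and exchanges $(x^+,z^+)$ with $(x^-,z^-)$. The same bound therefore holds for $(G^-)^\top z^-$.

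Averaging over $(p,q)$ gives $\mathbb E[Z]\le1/5$. With Eq. (10), this yields $6\beta\eta r^2\ge1$, and so $\kappa\ge1/(384\eta r^2)$. ∎

### Proof of Proposition 2

The function $F=f_\gamma^{RS}$ is convex and $1$-Lipschitz. Its Moreau envelope $g$ is convex and $1$-smooth, with gradient $x-y^*=\nabla F(y^*)$ [3]. In particular, $g$ is $1$-Lipschitz. Since
$$F(y)+\tfrac12\|y-x\|^2\ge F(x)-\|y-x\|+\tfrac12\|y-x\|^2\ge F(x)-\tfrac12,$$
we obtain $f-\frac12\le F-\frac12\le g\le F\le f+\frac\kappa2$. ∎

### Proof of Lemma 1

The segment has length at most $3$, so $T=T(y,c)$ has diameter at most $5$. Since $\|y^*-x\|\le1$, every $u\in T$ satisfies
$$\|u-y^*\|\le\tfrac52,\qquad \|\nabla\Phi(u)\|\le1+\|u-x\|\le\tfrac92. \tag{13}$$
In particular, $\Phi$ varies by at most $23$ on $T$. It is $S$-smooth with $S=1+1/\gamma$.

**Sampling.** Choose at most $3/\rho$ centers on the segment so that every $u\in T$ is within $2\rho$ of some center $o$. With $s=(u-o)/\gamma$, a Gaussian change of measure gives
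$$\nabla f_\gamma^{RS}(u)=\mathbb E\big[e^{s^\top X-\|s\|^2/2}\,\nabla f(o+\gamma X)\big]. \tag{14}$$
The integrand has second moment at most $e^{\|s\|^2}\le e^{4\rho^2/\gamma^2}\le\sqrt K$.

Let $J=\lceil5000S/\zeta^2\rceil$ and $N=\lceil100J\sqrt K/\zeta^3\rceil$. In one round, query $J$ independent batches of $N$ Gaussian points around each center. Since $S=O(\sqrt{\ln K}/\rho)$ and $\zeta\le\rho^2$, this uses $O(\sqrt K\ln K\,\zeta^{-9})$ queries. This is at most $K$ when $C_1$ is large enough.

With no further queries, Eq. (14) now provides estimates of $\nabla\Phi$ at $J$ adaptively chosen points of $T$, using a fresh batch each time. By Chebyshev's inequality, each error exceeds $\zeta/10$ with conditional probability at most $100\sqrt K/(N\zeta^2)\le\zeta/J$. With probability at least $1-\zeta$, all errors are thus at most $\zeta/10$. We work on this event.

**Minimization.** Run the Frank–Wolfe method on $T$. At the current point $u$, form the estimate $v$, and let $u'$ minimize $v^\top u'$ over $T$. If $v^\top(u-u')\le\zeta$, return $(u,v)$, which satisfies Eq. (7).

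Otherwise, $\nabla\Phi(u)^\top(u-u')\ge\zeta/2$. Move to $u+h(u'-u)$ with $h=\zeta/(50S)$. This decreases $\Phi$ by at least
$$\frac{h\zeta}2-\frac{25Sh^2}2=\frac{\zeta^2}{200S}.$$
There can be at most $4600S/\zeta^2$ such moves, so $J$ estimates suffice. If the segment is longer than $3$ or the batches run out, the procedure returns $(y,0)$, so its budget is always respected. ∎

### Proof of Theorem 3

**First item.** We use the following result [14]. For a $1$-strongly convex objective on a closed convex set, with unbiased subgradients of second moment at most $B^2$, $n$ steps of projected stochastic gradient descent with weighted averaging give expected suboptimality at most $2B^2/(n+1)$.

Apply it to $\Phi$ on the unit ball around $x$, with the estimates $\nabla f(y+\gamma X)+y-x$ and $B=2$. By strong convexity, the output $\hat y$ satisfies $\mathbb E\|\hat y-y^*\|^2\le16/(n+1)$. Return $G=x-\hat y$.

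**Second item.** Define
$$P(y,c)=\Phi(y)-\Phi(y^*)+\tfrac12\|c-y^*\|^2,\qquad \varphi(\Delta)=\max\{\Delta^2,(\rho\Delta)^{2/3}\}.$$
We show that $P(y,c)\le\Delta$ as long as all tube steps satisfy Eq. (7). Initially,
$$P(x,x)=f^{RS}_\gamma(x)-f^{RS}_\gamma(y^*)\le\|x-y^*\|\le1.$$

Suppose that $P(y,c)\le\Delta\le1$ at the start of an iteration. Both points are then within $\sqrt2$ of $y^*$, so Lemma 1 applies. Eq. (13) gives $\|v\|\le5$.

Taking $u=y-\rho v/\|v\|$ in Eq. (7) gives $v^\top(y-y^+)\ge\rho\|v\|-\zeta$, which also holds if $v=0$. Convexity and $\|y-y^+\|\le4$ then yield
$$\Phi(y^+)\le\Phi(y)-\rho\|v\|+5\zeta. \tag{15}$$
Taking $u=c$ gives $v^\top(c-y^+)\ge-\zeta$. Strong convexity and Eq. (13) give
$$v^\top(y^+-y^*)\ge\Phi(y^+)-\Phi(y^*)+\tfrac12\|y^+-y^*\|^2-\tfrac52\zeta.$$
Let $c^+=(1-\theta)c+\theta y^+-\theta v$. Expanding the square and using the last two inequalities,
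$$\begin{aligned}
\tfrac12\|c^+-y^*\|^2&\le\tfrac{1-\theta}2\|c-y^*\|^2+\tfrac\theta2\|y^+-y^*\|^2-\theta v^\top(y^+-y^*)\\
&\qquad-\theta(1-\theta)v^\top(c-y^+)+\tfrac{\theta^2}2\|v\|^2\\
&\le\tfrac{1-\theta}2\|c-y^*\|^2-\theta\big(\Phi(y^+)-\Phi(y^*)\big)+\tfrac{\theta^2}2\|v\|^2+\tfrac72\theta\zeta.
\end{aligned}$$
Add $\Phi(y^+)-\Phi(y^*)$ and apply Eq. (15). Since $\theta\le1/2$ and $\theta\|v\|^2\le\Delta$,
$$\begin{aligned}
P(y^+,c^+)&\le(1-\theta)(\Delta-\rho\|v\|)+\tfrac{\theta^2}2\|v\|^2+5\zeta\\
&\le\Delta-\tfrac12\big(\theta\Delta+\rho\|v\|\big)+5\zeta.
\end{aligned} \tag{16}$$

Inside the loop, $\rho^2/2\le\Delta\le1$, and so $\rho^2/2\le\varphi(\Delta)\le2\Delta$. We claim that $\theta\Delta+\rho\|v\|\ge\varphi(\Delta)/25$. If $\theta=1/2$, this follows from $\varphi(\Delta)\le2\Delta$. Otherwise, the sum equals $\Delta^2/\|v\|^2+\rho\|v\|$. It is at least $\Delta^2/25$, and also at least
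$$\big(\Delta^2/\|v\|^2\big)^{1/3}\big(\rho\|v\|\big)^{2/3}=(\rho\Delta)^{2/3}.$$
This proves the claim. Since $5\zeta\le\varphi(\Delta)/100$, Eq. (16) gives $P(y^+,c^+)\le\Delta-\varphi(\Delta)/100$, which completes the induction.

*Number of rounds.* Each iteration keeps $\Delta$ positive and increases $1/\Delta$ by at least $1/100$. Thus, within $\lceil100/\sqrt\rho\rceil$ iterations, either the loop has ended or $\Delta\le\sqrt\rho$. By concavity of the cube root, each iteration also decreases $\Delta^{1/3}$ by at least $\rho^{2/3}/300$. At most $300\rho^{1/6-2/3}=300/\sqrt\rho$ further iterations are therefore possible. Including the final tube step, there are at most $402/\sqrt\rho$ rounds.

*Accuracy.* When the loop ends, $\|y-y^*\|^2\le2\Delta<\rho^2$, so $y^*\in T(y,c)$. Strong convexity, Eq. (13), and Eq. (7) with $u=y^*$ give
$$\|y^+-y^*\|^2\le\nabla\Phi(y^+)^\top(y^+-y^*)\le4\zeta.$$
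The final projection cannot increase the error, because $\|\nabla g(x)\|\le1$. Some tube step fails with probability at most $402\zeta/\sqrt\rho$, and in that case the squared error is at most $4$. Therefore
$$\mathbb E\|G-\nabla g(x)\|^2\le4\zeta+1608\zeta/\sqrt\rho\le\delta^2.$$
The hypotheses of Lemma 1 on $\zeta$ and $K$ hold with $C_2=11C_1$. ∎

### Proof of Corollary 1

If $r\le(LD/\varepsilon)^2/625$, then $\delta\le1/(25\sqrt r)$. The second inequality of Eq. (8) then follows from Eq. (3). ∎

### Proof of Proposition 3

If $\kappa\ge\sqrt d$, use RS. Otherwise, take $L=1$ and $g$ as in Eq. (6), so that $\gamma\le1/2$. Set $\sigma=1/(8\sqrt d)$ and $\nu=\sigma^2/4$.

We first estimate the value $g(x)$. Run Alg. 1 with accuracy $\nu/4$ and $\lfloor K/2\rfloor$ queries per round. Theorem 3 applies for $C_3$ large enough, because $\rho\ge1/(7\sqrt d)$. In one more round, average $f(x-G+\gamma X)$ over $\lceil\nu^{-2}\rceil$ samples, and add $\|G\|^2/2$. Call the result $Y(x)$.

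The function $\Phi$ is $2$-Lipschitz on the unit ball around $x$. Each sample has conditional variance at most $\gamma^2$, by the Gaussian Poincaré inequality. The root mean square of $Y(x)-g(x)$ is therefore at most $\nu/2+\gamma\nu\le\nu$.

Define $h(x)=\mathbb E[Y(x)]$ and $\tilde g=h^{RS}_\sigma$. Then $|h-g|\le\nu$ and $\tilde g=g_\sigma^{RS}+(h-g)_\sigma^{RS}$. The first term is $1$-smooth. The Hessian of the second term is
$$\sigma^{-2}\,\mathbb E\big[(XX^\top-I)\,(h-g)(x+\sigma X)\big],$$
whose operator norm is at most $2\nu/\sigma^2=1/2$. Hence $\tilde g$ is $3/2$-smooth. Moreover,
$$|\tilde g-f|\le\kappa/2+\sigma\sqrt d+\nu\le2\kappa/3,$$
so the loss is at most $\kappa$.

Finally, draw $X$, run two evaluations in parallel with independent seeds, and return
$$\hat G=\frac X\sigma\big(Y(x+\sigma X)-Y(x)\big).$$
Since $Y(x)$ is independent of $X$, we have $\mathbb E[\hat G]=\sigma^{-1}\mathbb E[Xh(x+\sigma X)]=\nabla\tilde g(x)$. Conditionally on $X$, the difference in parentheses has root mean square at most $\sigma\|X\|+2\nu\le\sigma(\|X\|+1)$. Thus
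$$\mathbb E\|\hat G\|^2\le\mathbb E\big[\|X\|^2(\|X\|+1)^2\big]\le8d^2\le K.$$
The number of rounds is at most $402/\sqrt\rho+1$, which is of the stated order by Eq. (5). ∎

### Proof of Theorem 1

Take $C=\max\{2,5C_2,C_3\}$ and let $m=1+(d/(\kappa^2\ln K))^{1/4}$. Then $m\le3d$, and $\rho^{-1/2}=\Theta(m)$ by Eq. (5).

**Upper bound.** If $\delta<1/d$, then $m\le3\delta^{-2}$ and Proposition 3 applies. Otherwise, $K\ge(2/\delta)^C$, and we combine Proposition 2 with Theorem 3:

- If $\rho\le\delta^4$, the first item uses $O(\delta^{-2})$ rounds, and $\delta^{-2}\le\rho^{-1/2}=O(m)$.
- If $\rho>\delta^4$, then $2/(\rho\delta)\le(2/\delta)^5$, so the second item applies. It uses $O(\rho^{-1/2})$ rounds, and $\rho^{-1/2}\le\delta^{-2}$.

In every case, $r^*=O(\min\{\delta^{-2},m\})$.

**Lower bound.** Consider an $(r,K)$-smoother with loss at most $\kappa$ and bias $\delta$. If $\delta>1/(25\sqrt r)$, then $r>\delta^{-2}/625$. If $r>K$, then
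$$r>4\min\{d,1/\delta\}^2\ge\min\{m,\delta^{-2}\}.$$
In the remaining case, $\ln(2rK)\le3\ln K$, and Theorem 2 gives
$$r^2\ge\frac{c_0}\kappa\sqrt{\frac d{3\ln K}}.$$
Since $r\ge1$, this implies $r=\Omega(m)$. ∎
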